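\documentclass[11pt]{article}
\usepackage[centering, margin={0.8in, 0.5in}, includeheadfoot]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\g}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\veps}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\hJ}{\widehat J}
\newcommand{\trho}{\widetilde\rho}
\newcommand{\tq}{\widetilde q}
\DeclareMathOperator{\dive}{div}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{\LARGE\bf The dimension of the set of optimal controls\\ in Brockett's ensemble problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
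\maketitle

\begin{abstract}
{\small This paper determines how far uniqueness can fail in Brockett's ensemble control problem for the Liouville equation on $\R^d$, with linear and bilinear controls, box constraints, and an $L^2$ control cost of weight $\g$. Bartsch, Borz\`i, Fanelli and Roy proved uniqueness for large $\g$. For data bounded in the weighted Sobolev spaces of their work, and for small $\g$, the set of optimal controls is shown to have a bi-Lipschitz embedding into a Euclidean space of dimension $O\big(\g^{-1/2}/\log(1/\g)\big)$.

This order, including the logarithm, is optimal. If the box contains the origin in its interior and $\g$ is small, every non-empty compact subset of $\R^n$ with $n\leq\g^{-1/2}/\log(1/\g)$ is bi-Lipschitz equivalent to the optimal set of a problem with smooth data, bounded uniformly in $\g$. For $d\geq2$ this holds with quadratic potentials and a fixed initial density, by choosing only a time-dependent drift. For every $d\geq1$ it holds with inactive constraints, if the running potential may depend on time as well. Consequently, up to homeomorphism, the optimal sets are exactly the non-empty finite-dimensional compact metric spaces.}
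\end{abstract}

\section{Introduction}

In the ensemble control problems of R.W. Brockett \cite{Br97,Br07,Br12}, one control acts on all the trajectories that issue from a distribution of initial conditions, and its performance is averaged over them. The state is a density that solves the Liouville equation. Since the control enters the coefficients of this equation, the problem is not convex in general.

A theory of these problems in weighted Sobolev spaces was developed by Bartsch, Borz\`i, Fanelli and Roy \cite{BBFR}. They proved existence of optimal controls and derived the optimality system. For box constraints and an $L^2$ control cost of weight $\g$, they proved uniqueness under a condition $\widetilde KT/\g<2$, where $T$ is the horizon and $\widetilde K$ depends on the size of the data. Later work includes second-order conditions for related Fokker--Planck problems \cite{AT,KB}, and approximation results and optimality conditions for parametrised ensembles \cite{Sc}.

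It is known that nonlinear control problems may have several global minimisers. Pighin \cite{Pi} constructed examples for semilinear elliptic equations. Christof and Hafemeyer \cite{CH} showed that a broad class of tracking problems with a non-affine control-to-state map lose uniqueness for some targets. For a single trajectory in $\R^d$ and smooth data, however, non-uniqueness is limited: by the maximum principle, an optimal control is determined by the final state, hence by $d$ numbers; see e.g. Section 2 of \cite{BN}, where generic uniqueness is also proved. For an ensemble the final state is a function, and this argument gives no finite bound.

The aim of this paper is to find what replaces uniqueness when the smallness condition of \cite{BBFR} is dropped. We show that, with box constraints and data in a sufficiently large bounded set, the largest possible dimension of the set of optimal controls has the exact order
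\begin{equation}\label{eq:D}
D(\g)\,:=\,\frac{1}{\sqrt\g\,\log(1/\g)}\qquad\mbox{ as }\quad\g\to0\,.
\end{equation}
The order is the same in every space dimension. The upper bound holds under the regularity assumptions of the uniqueness theorem in \cite{BBFR}, and applies to all solutions of the optimality system. The lower bound, for boxes containing the origin in their interior, comes from explicit examples in which the optimal set is a copy of any prescribed non-empty compact subset of $\R^n$, $n\leq D(\g)$. The examples have time-dependent drifts. For $d\geq2$ both potentials can be $|x|^2$, while for $d=1$ we use a time-dependent running potential. We are not aware of earlier upper or lower bounds for this dimension.

Several of our tools are classical. We pass from the control to its primitive, as in Goh's transformation \cite{Go}. The description of a solution set by finitely many functionals goes back to Foias and Prodi \cite{FP} and Foias and Temam \cite{FT} for the Navier--Stokes equations, and we combine it with the idea of multiple shooting \cite{SB}. The examples use Jacobi's factorisation of a quadratic form, and the exponentially small interaction between wells that is familiar from the Witten Laplacian \cite{Wi}.

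\medbreak
Section \ref{s:form} formulates the problem and summarises the results. Section \ref{s:upper} proves the upper bound. Section \ref{s:scalar} constructs a scalar functional with prescribed minimisers, and Section \ref{s:examples} realises it as an ensemble cost. The proof of a technical lemma is given in the appendix.

\subsubsection*{Notation}
We set $\lan x\ran=(1+|x|^2)^{1/2}$. For integers $m\geq0$ and $k$, the space $H^m_k$ has the norm $\sum_{|\alpha|\leq m}\|\lan x\ran^kD^\alpha f\|_{L^2}$, and $L^2_k=H^0_k$. The space $C^m_b$ consists of the functions with bounded continuous derivatives up to order $m$. We write $L^p_T(X)=L^p([0,T];X)$ and $C_T(X)=C([0,T];X)$, and $\lan\cdot,\cdot\ran$ for the unweighted $L^2$ pairing.

Components of vectors carry upper indices, $(e_r)_r$ is the canonical basis, and $\circ$ is the componentwise product. Exponentials of vectors are also taken componentwise. For vector fields, $[b,w]=b\cdot\nabla w-w\cdot\nabla b$. Sets of controls carry the $L^2$ distance. Numbered statements of \cite{BBFR} refer to its arXiv version of September 2018.

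\section{Problem formulation and overview of the results}\label{s:form}

We first state the problem and its optimality system, and then describe our results.

\subsection{The ensemble optimal control problem}

Fix $T>0$ and $d\geq1$. A control is a function $u=(u_1,u_2):[0,T]\to\R^d\times\R^d$. Its state $\rho$ solves
\begin{equation}\label{eq:L}
\partial_t\rho+\dive\big(a(t,x;u)\,\rho\big)=g\,,\qquad\rho_{|t=0}=\rho_0\,,\qquad a(t,x;u)=a_0(t,x)+u_1(t)+x\circ u_2(t)\,.
\end{equation}
Given $\g>0$ and $u^a\leq u^b$ in $\R^{2d}$, we minimise
\begin{equation}\label{eq:J}
\hJ(u)=\int_0^T\!\!\int_{\R^d}\theta(t,x)\,\rho(t,x)\,dx\,dt+\int_{\R^d}\varphi(x)\,\rho(T,x)\,dx+\frac\g2\int_0^T|u(t)|^2\,dt
\end{equation}
over $U_{ad}=\{u\;|\;u^a\leq u(t)\leq u^b\mbox{ a.e.}\}$. The set of global minimisers is the \emph{optimal set} $\mc M$. In the \emph{unconstrained problem}, $U_{ad}$ is replaced by $L^2_T(\R^{2d})$.

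For an integer $k\geq0$, we introduce the spaces
$$
X_j=H^j_{k+j}\quad(j=0,1,2)\,,\qquad Y_{-1}=X_1^*\,,\qquad Y_0=X_0^*=L^2_{-k}\,,\qquad Y_1=\{f\in Y_0\;|\;\nabla f\in L^2_{1-k}\}\,,
$$
with their natural norms. Our assumptions are the following.
\begin{itemize}
\item[\textbf{(A.1)}] We have $\rho_0\in X_2$ and $\varphi\in Y_1$, and the function
$$
\ell(t):=1+|a_0(t,0)|+\|\nabla a_0(t)\|_{C^2_b}+\|g(t)\|_{X_2}+\|\theta(t)\|_{Y_1}
$$
is integrable on $[0,T]$.
\item[\textbf{(A.2)}] The number $R$ satisfies $\|\rho_0\|_{X_2}+\|\varphi\|_{Y_1}+\|\ell\|_{L^1}+|u^a|+|u^b|\leq R$.
\end{itemize}
The choice $k=0$ covers Theorem 5.4 of \cite{BBFR}, where $\rho_0\in H^2_2$ and $\theta,\varphi\in H^1_1$; time-dependent $\theta$ are admitted in Remark 5.1 there. The choice $k=3+\lfloor d/2\rfloor$ covers the potentials $\theta=\varphi=|x|^2$ of Section 5.4 of that paper.

\subsection{The optimality system}\label{ss:os}

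Let $b$ be a vector field such that $|b(t,0)|+\|\nabla b(t)\|_{C^2_b}$ is integrable in time. We use the following facts about the equations
$$
\partial_tf+\dive(bf)=F\,,\qquad\qquad-\partial_tq-b\cdot\nabla q=G\,.
$$
The first is well posed in $C_T(X_j)$ for $j=0,1,2$, and the second in $C_T(Y_j)$ for $j=0,1$, with
\begin{equation}\label{est:energy}
\|f\|_{L^\infty_T(X_j)}\leq C\big(\|f(0)\|_{X_j}+\|F\|_{L^1_T(X_j)}\big)\,,\qquad
\|q\|_{L^\infty_T(Y_j)}\leq C\big(\|q(T)\|_{Y_j}+\|G\|_{L^1_T(Y_j)}\big)\,.
\end{equation}
Here $C$ depends only on $d$, $k$ and a bound for $\int_0^T(|b(t,0)|+\|\nabla b(t)\|_{C^2_b})\,dt$. These are the weighted energy estimates of Theorem 3.4 and Lemma 5.1 in \cite{BBFR}, with the dependence on $b(t,0)$ made explicit; for $Y_1$ one also applies them to the differentiated equation. A change of variables along the flow of $b$ gives, already for $j=0$,
\begin{equation}\label{eq:dual}
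\frac d{dt}\lan f,q\ran=\lan F,q\ran-\lan f,G\ran\,.
\end{equation}

The adjoint state of $u$, whose sign we take opposite to that in \cite{BBFR}, solves $-\partial_tq-a(t,x;u)\cdot\nabla q=\theta$ with $q(T)=\varphi$. We define $p=(p_1,p_2)$ by
$$
p_1^r(t)=\lan\rho,\partial_rq\ran\,,\qquad\qquad p_2^r(t)=\lan\rho,x^r\partial_rq\ran\,,\qquad\qquad1\leq r\leq d\,.
$$
If $\bar u$ is another control with state $\bar\rho$, then \eqref{eq:dual} yields
$$
\hJ(\bar u)-\hJ(u)=\frac\g2\big(\|\bar u\|_{L^2}^2-\|u\|_{L^2}^2\big)+\int_0^T\big\lan\bar\rho,\big(a(t,x;\bar u)-a(t,x;u)\big)\cdot\nabla q\big\ran\,dt\,.
$$
By \eqref{est:energy}, $\bar\rho\to\rho$ in $C_T(X_0)$ as $\bar u\to u$ in $L^2$. Hence the gradient of $\hJ$ is $\g u+p$, and every $u\in\mc M$ satisfies
\begin{equation}\label{eq:stat}
u(t)=\pi\big(-p(t)/\g\big)\qquad\mbox{ for a.e. }t\,,
\end{equation}
where $\pi$ is the projection onto the box $[u^a,u^b]$. We denote by $\mc S$ the set of all $u\in U_{ad}$ satisfying \eqref{eq:stat}.

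\subsection{Overview of the main results}

Theorem \ref{th:upper} states that, under \textbf{(A.1)}--\textbf{(A.2)} and for $\g\leq1/2$, the set $\mc S$ is bi-Lipschitz equivalent to a compact subset of a Euclidean space of dimension at most $C\,D(\g)$. For $u^a<0<u^b$ and small $\g$, Theorems \ref{th:quad} and \ref{th:decay} realise every non-empty compact subset of $\R^n$, $n\leq D(\g)$, as an optimal set, with data bounded independently of $\g$. The first concerns quadratic potentials in dimension $d\geq2$. The second concerns decaying potentials, with $\theta$ depending on time, in every dimension. Corollaries \ref{c:sharp} and \ref{c:top} then give the exact order of the dimension and the topological classification of optimal sets.

The logarithm has the same origin in both bounds. In suitable variables, the optimality system is an ordinary differential equation in $\R^{4d}$, with growth rate of order $\g^{-1/2}$, coupled to a compact non-local term. A negligible number of measurements reduces the latter by a small power of $\g$. It then takes a time of order $\sqrt\g\log(1/\g)$ for this term to influence the solution, so only boundedly many new parameters appear in each interval of that length. In the examples, each such interval does carry one free parameter.

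Like the uniqueness results of \cite{BBFR}, ours concern the $L^2$ control cost only. We do not determine the growth of the dimension for autonomous drifts, for $d=1$ with $\theta$ independent of time, or for the unconstrained problem.

\section{An upper bound for the dimension}\label{s:upper}

Throughout this section we assume \textbf{(A.1)}--\textbf{(A.2)}. The constants $C,C_1,C_2$ depend only on $d,k,T,R$, and never on $\g$.

\subsection{The optimality system in a moving frame}\label{ss:frame}

For $z=(z_1,z_2)\in\R^{2d}$, let $\Phi_z(y)=e^{z_2}\circ(y+z_1)$, and set
$$
b_z=e^{-z_2}\circ a_0(t,\Phi_z)\,,\qquad g_z=(\det\nabla\Phi_z)\,g(t,\Phi_z)\,,\qquad\theta_z=\theta(t,\Phi_z)\,,\qquad\varphi_z=\varphi(\Phi_z)\,.
$$
To a control $u$ we associate the path $Z=(Z_1,Z_2)$ given by
\begin{equation}\label{eq:Z}
Z_1'=e^{-Z_2}\circ u_1\,,\qquad Z_2'=u_2\,,\qquad Z(0)=0\,.
\end{equation}
Then $|Z|\leq C$ on $U_{ad}$, and $\Phi_{Z(t)}$ is the flow of $u_1+x\circ u_2$. The functions $\trho=(\det\nabla\Phi_Z)\,\rho(t,\Phi_Z)$ and $\tq=q(t,\Phi_Z)$ therefore solve
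\begin{equation}\label{eq:frame}
\partial_t\trho+\dive(b_Z\trho)=g_Z\,,\quad\trho(0)=\rho_0\,;\qquad\quad-\partial_t\tq-b_Z\cdot\nabla\tq=\theta_Z\,,\quad\tq(T)=\varphi_{Z(T)}\,.
\end{equation}
These equations depend on the control only through $Z$.

For a vector field $v$, put $|v|_j=\sum_{|\alpha|\leq j}\|\lan y\ran^{-1}D^\alpha v\|_{L^\infty}$. The next lemma is proved in the appendix.

\begin{lemma}\label{l:coeff}
Let $j\in\{0,1\}$, and let $z,\bar z$ and the coefficients of an affine vector field $w$ range in fixed bounded sets.

Then the following estimates hold:
\begin{gather}
\|\dive(vf)\|_{X_j}\leq C\,|v|_{j+1}\|f\|_{X_{j+1}}\,,\qquad\qquad\|v\cdot\nabla f\|_{Y_{j-1}}\leq C\,|v|_1\|f\|_{Y_j}\,,\label{est:prod}\\
|b_z(t,0)|+\|\nabla b_z\|_{C^2_b}+\big|[b_z,w]\big|_2+\|g_z\|_{X_2}+\|\theta_z\|_{Y_1}\leq C\,\ell(t)\,,\label{est:coeff}\\
|b_z-b_{\bar z}|_2+\|g_z-g_{\bar z}\|_{X_1}+\|\theta_z-\theta_{\bar z}\|_{Y_0}\leq C\,\ell(t)\,|z-\bar z|\,.\label{est:lip}
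\end{gather}
The function $\varphi_z$ satisfies the same bounds as $\theta_z$, with $1$ in place of $\ell(t)$.
\end{lemma}

In particular, \eqref{est:energy} gives $\|\trho\|_{L^\infty_T(X_2)}+\|\tq\|_{L^\infty_T(Y_1)}\leq C$. Given two controls $u$ and $\bar u$, we write $\de$ for the difference between the corresponding quantities; for instance, $\de Z=Z-\bar Z$ and $\de b=b_Z-b_{\bar Z}$.

\begin{lemma}\label{l:stab}
Let $u,\bar u\in U_{ad}$.

Then, for a.e. $t\in[0,T]$,
\begin{align}
\|\de\trho(t)\|_{X_1}+\|\de\tq(t)\|_{Y_0}&\leq C\,\|\de Z\|_{L^\infty}\,,\label{est:space}\\
\|\partial_t\de\trho(t)\|_{X_0}+\|\partial_t\de\tq(t)\|_{Y_{-1}}&\leq C\,\ell(t)\,\|\de Z\|_{L^\infty}\,.\label{est:time}
\end{align}
\end{lemma}

\begin{proof}
Subtracting the equations \eqref{eq:frame}, we find
$$
\partial_t\de\trho+\dive(b_{\bar Z}\,\de\trho)=\de g-\dive(\de b\,\trho)\,,\qquad\quad-\partial_t\de\tq-b_{\bar Z}\cdot\nabla\de\tq=\de\theta+\de b\cdot\nabla\tq\,.
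$$
By Lemma \ref{l:coeff}, the right-hand sides are bounded by $C\ell\,|\de Z|$ in $X_1$ and in $Y_0$, respectively. Moreover, $\de\trho(0)=0$ and $\|\de\tq(T)\|_{Y_0}\leq C|\de Z(T)|$. Thus \eqref{est:space} follows from \eqref{est:energy}. Estimate \eqref{est:time} then follows from the equations and \eqref{est:prod} with $j=0$.
\end{proof}

The first two terms of \eqref{eq:J} equal $\int_0^T\lan\trho,\theta_Z\ran\,dt+\lan\trho(T),\varphi_{Z(T)}\ran$. By the two lemmas, this expression is Lipschitz with respect to $\|\de Z\|_{L^\infty}$. Weak $L^2$ convergence of controls implies uniform convergence of $Z$. Hence $\hJ$ is continuous and weakly lower semi-continuous, so $\mc M$ is closed and non-empty.

Next, we isolate the finite-dimensional part of the optimality system. Put $P_1^r=\lan\trho,\partial_r\tq\ran$ and $P_2^r=\lan\trho,y^r\partial_r\tq\ran$. A change of variables gives
\begin{equation}\label{eq:pP}
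p_1=e^{-Z_2}\circ P_1\,,\qquad\qquad p_2=P_2+Z_1\circ P_1\,.
\end{equation}
The convenient unknown is the mixed pair $Q=(P_1,p_2)$. By \eqref{est:prod} and \eqref{est:space},
\begin{equation}\label{est:Q}
\|Q\|_{L^\infty}\leq C\,,\qquad\qquad\|\de Q\|_{L^\infty}\leq C\,\|\de Z\|_{L^\infty}\leq C\,\|\de u\|_{L^1}\,.
\end{equation}

\begin{lemma}\label{l:ode}
Let $\g\leq1$ and $u,\bar u\in\mc S$. Define
$$
\Delta(t)=|\de Z(t)|+\g^{-1/2}|\de Q(t)|\,,\qquad\qquad E=\|\de\trho\|_{L^\infty_T(X_0)}+\|\de\tq\|_{L^\infty_T(Y_{-1})}\,.
$$

Then $\Delta$ is absolutely continuous and, almost everywhere on $[0,T]$,
\begin{equation}\label{est:ode}
|\de u|\leq C\g^{-1/2}\Delta\,,\qquad\qquad\Delta'\leq C\g^{-1/2}\,\ell\,(\Delta+E)\,.
\end{equation}
\end{lemma}

\begin{proof}
Each component of $P=(P_1,P_2)$ has the form $P_w=-\lan\dive(w\trho),\tq\ran$, with $w=e_r$ or $w=y^re_r$. The function $\dive(w\trho)$ solves the Liouville equation with drift $b_Z$ and source $\dive([b_Z,w]\trho+wg_Z)$. By Lemma \ref{l:coeff}, this source is bounded by $C\ell$ in $X_1$. Hence \eqref{eq:dual} gives
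$$
P_w'=\lan\trho,[b_Z,w]\cdot\nabla\tq\ran+\lan g_Z,w\cdot\nabla\tq\ran-\lan\trho,w\cdot\nabla\theta_Z\ran\,,\qquad\qquad|P'|\leq C\ell\,.
$$
We estimate $\de P_w'$ by changing one factor at a time. The difference $\de\trho$ is paired with functions bounded by $C\ell$ in $Y_0$. After integration by parts, $\de\tq$ is paired with functions bounded by $C\ell$ in $X_1$, as for the source above. These terms contribute at most $C\ell E$.

Further, $|[\de b,w]|\leq C\ell\,|\de Z|\,\lan y\ran^2$ pointwise, and $\int\lan y\ran^2|\trho|\,|\nabla\tq|\,dy\leq C\|\trho\|_{X_1}\|\tq\|_{Y_1}$. The terms with $\de g$ and $\de\theta$ are bounded by \eqref{est:lip}, the latter after integration by parts. Altogether,
\begin{equation}\label{est:P}
|\de P'|\leq C\ell\,\big(|\de Z|+E\big)\,.
\end{equation}

We now use \eqref{eq:stat}, one component at a time. The projection $\pi$ onto a subinterval of $[-R,R]$ satisfies $|s\,\pi'(s)|\leq R$ almost everywhere. Therefore $z\mapsto\pi(e^{-z}s)$ is $R$-Lipschitz for every $s$, and $s\mapsto s\,\pi(-s/\g)$ is $2R$-Lipschitz for every $\g$. In view of \eqref{eq:pP}, these two facts give
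\begin{equation}\label{est:u}
|\de u|\leq C|\de Z|+C\g^{-1}|\de Q|\,,\qquad\qquad|\de(u_1\circ p_1)|\leq C\big(|\de Z|+|\de Q|\big)\,.
\end{equation}
The first inequality and \eqref{eq:Z} yield $|\de u|+|\de Z'|\leq C\g^{-1/2}\Delta$. On the other hand, differentiating \eqref{eq:pP} gives
$$
p_2'=P_2'+Z_1\circ P_1'+u_1\circ p_1\,.
$$
By \eqref{est:P} and the second inequality in \eqref{est:u}, we get $|\de Q'|\leq C\ell\,(|\de Z|+|\de Q|+E)\leq C\ell\,(\Delta+E)$. Since $\ell\geq1$, this proves \eqref{est:ode}.
\end{proof}

\subsection{Determining functionals}

We can now prove the upper bound.

\begin{theorem}\label{th:upper}
Assume \textbf{(A.1)}--\textbf{(A.2)}, and let $0<\g\leq1/2$.

Then $\mc M\subset\mc S$ are non-empty compact sets, and there exists a bi-Lipschitz embedding $\mc O:\mc S\to\R^N$ with
$$
N\,\leq\,\frac{C}{\sqrt\g\,\log(1/\g)}\,,
$$
where $C$ depends only on $d,k,T,R$. The Lipschitz constants of $\mc O$ and of its inverse may depend on $\g$.
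\end{theorem}

\begin{proof}
Let $n,s\geq1$ be integers, to be chosen below. Divide $[-s,s]^d$ into $(2s^2)^d$ cubes of side $1/s$. Let $\Pi f$ be equal to the average of $f$ on each cube, and to zero outside $[-s,s]^d$. We apply the Poincar\'e inequality on each cube, where the values of $\lan y\ran$ are comparable, and use $\lan y\ran\geq s$ outside. This gives the first of the estimates
\begin{equation}\label{est:Pi}
\|f-\Pi f\|_{X_0}\leq\frac Cs\,\|f\|_{X_1}\,,\qquad\qquad\|f-\Pi f\|_{Y_{-1}}\leq\frac Cs\,\|f\|_{Y_0}\,.
\end{equation}
The second follows by duality, because $\Pi$ is symmetric for the $L^2$ pairing.

Divide $[0,T]$ into $n$ intervals on which $\ell$ has the same integral, and call $t_i$ their left endpoints. Define the points $\tau_j$ in the same way, with $s$ intervals. Let $\mc O(u)$ be the list of the values $Z(t_i)$ and $Q(t_i)$, together with the averages of $\trho(\tau_j)$ and $\tq(\tau_j)$ on all the cubes. Its length is
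$$
N=4dn+2s\,(2s^2)^d\,.
$$

Let $u,\bar u\in\mc S$. Gr\"onwall's lemma, applied to \eqref{est:ode} on each of the $n$ intervals, gives
\begin{equation}\label{est:shoot}
\|\Delta\|_{L^\infty}\leq\exp\Big(\frac{C_1}{n\sqrt\g}\Big)\,\big(2\g^{-1/2}|\de\mc O|+E\big)\,.
\end{equation}
By \eqref{est:time}, the pair $(\de\trho,\de\tq)$ varies by at most $Cs^{-1}\|\de Z\|_{L^\infty}$ in $X_0\times Y_{-1}$ on each of the $s$ intervals. At the points $\tau_j$ we use \eqref{est:Pi} and \eqref{est:space}, which holds at every time by continuity. Thus
\begin{equation}\label{est:E}
E\leq\frac{C_2}s\,\|\Delta\|_{L^\infty}+C(s)\,|\de\mc O|\,.
\end{equation}

Choose
$$
\veps=\frac1{8d+4}\,,\qquad n=\big\lceil C_1\veps^{-1}D(\g)\big\rceil\,,\qquad s=\big\lceil2C_2\g^{-\veps}\big\rceil\,.
$$
Then $N\leq C(1+D(\g)+\g^{-1/4})\leq C\,D(\g)$. The exponential in \eqref{est:shoot} is at most $\g^{-\veps}$, so the first term of \eqref{est:E} can be absorbed on the left. Together with \eqref{est:ode}, \eqref{est:space} and \eqref{est:Q}, this gives
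$$
\|\de u\|_{L^\infty}\,\leq\,C(\g)\,|\de\mc O|\,\leq\,C'(\g)\,\|\de u\|_{L^1}\,.
$$
Hence $\mc O$ is bi-Lipschitz.

Finally, $\mc S$ is bounded, and it is closed in $L^2$ by \eqref{eq:pP} and \eqref{est:Q}. Its image is a bounded and complete subset of $\R^N$, so $\mc S$ is compact. We have already seen that $\mc M$ is a non-empty closed subset of it.
\end{proof}

\begin{remark}\label{r:unc}
Multiplying $\g,\theta,\varphi$ by the same positive number does not change $\mc M$. Hence $\mc M$ is compact and finite-dimensional for every $\g>0$.

The same holds for the unconstrained problem when $\rho_0,g,\theta,\varphi\geq0$. Indeed, only controls with $\g\|u\|_{L^2}^2\leq2\hJ(0)$ need to be considered, and Section \ref{ss:frame}, up to \eqref{est:Q}, uses only a bound on $\|u\|_{L^1}$. So minimisers exist, and the identity $\g u=-p$ bounds them uniformly in $L^\infty$. They therefore form the optimal set for a sufficiently large box.
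\end{remark}

\section{A scalar functional with prescribed minimisers}\label{s:scalar}

This section contains the construction on which both of our examples are based. For $v\in L^2(0,T)$ we write $V(t)=\int_0^tv$. We set $I=\,]0,T/2[$, and constants depend only on $T$.

\subsection{A quadratic form with a large kernel}

The first lemma shows that an exponentially small non-local term can give a Sturm--Liouville form a kernel of large dimension, while keeping it non-negative.

Fix $\phi,\chi\in C_c^\infty(]0,1[)$ with values in $[0,1]$, such that $\phi=1$ on $[1/3,2/3]$ and $\chi=1$ near the support of $\phi$. Given $N\geq1$, define for $1\leq j\leq N$
$$
\phi_j(t)=\phi\big(2Nt/T-j+1\big)\,,\qquad\chi_j(t)=\chi\big(2Nt/T-j+1\big)\,,\qquad z_j(v)=\lan\chi_j,v\ran\,.
$$

\begin{lemma}\label{l:form}
Let $N\geq1$ and $M\geq1$.

Then there exist $c\in C_c^\infty(I)$ and $\veps>0$, with $\|c\|_{L^\infty}\leq CN^2M^2$ and $\veps^2\leq CNe^{-2M}$, such that
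$$
\mc Q(v):=\int_0^T\big(v^2+cV^2\big)\,dt-\veps^2|z(v)|^2\,\geq\,0\qquad\mbox{ for all }v\in L^2(0,T)\,.
$$
The zero set of $\mc Q$ is a linear subspace $\mc K\subset C_c^\infty(I)$, and $z:\mc K\to\R^N$ is an isomorphism. If $v\in\mc K$ and $\sum_jz_j(v)=0$, then $V=0$ on $[T/2,T]$.
\end{lemma}

\begin{proof}
Set $w=\exp(-M\sum_j\phi_j)$, $\beta=w'/w$ and $c=\beta'+\beta^2$. The bound on $c$ is immediate. The number $\veps=\|\chi_j/w\|_{L^2}^{-1}$ does not depend on $j$, and $\veps^{-2}\geq Te^{2M}/(6N)$. The functions $f_j=\veps\chi_j/w$ are orthonormal.

The map $v\mapsto f:=v-\beta V=w\,(V/w)'$ is a bijection of $L^2(0,T)$, with inverse given by $V=w\int_0^tf/w$. Since $\beta$ has compact support, integration by parts gives $\|f\|_{L^2}^2=\int(v^2+cV^2)$. Since $w=1$ on the support of $\chi_j'$, we also have
$$
\lan f,f_j\ran=\veps\int\chi_j\,(V/w)'=-\veps\int\chi_j'\,V/w=-\veps\int\chi_j'\,V=\veps\,z_j(v)\,.
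$$
Thus $\mc Q(v)=\|f\|_{L^2}^2-\sum_j\lan f,f_j\ran^2$. By Bessel's inequality this is non-negative, and it vanishes exactly when $f$ lies in the span of the $f_j$.

In that case $f=\veps\sum_jz_j(v)f_j$, so $z$ is an isomorphism on $\mc K$, and $v=f+\beta V\in C_c^\infty(I)$. For $t\geq T/2$, we have $V(t)=\veps\sum_jz_j(v)\int f_j/w$, and the last integral does not depend on $j$.
\end{proof}

\subsection{Selecting a compact subset of the kernel}

We next cut out a prescribed subset of $\mc K$, using only terms that groups of particles can produce. Fix an even probability density $\zeta\in C_c^\infty(\R)$ that is positive exactly on $]-1,1[$, and put $\zeta_r=r^{-1}\zeta(\cdot/r)$. Fix also $\psi\in C_b^\infty(\R)$ that vanishes on $]-\infty,0]$ and is positive elsewhere.

We call \emph{profiles} the functions $s^2$, $s^4$ and all translates of $\psi$. On a bounded interval, their derivatives of any given order are uniformly bounded.

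\begin{prop}\label{p:scalar}
Let $N\geq3$, $0<\eta\leq1/N$ and $r>0$, and let $K\subset\R^{N-2}$ be non-empty and compact. Put $\omega_i=1$ for $i\leq3N$, and $\omega_i=e^{-i^2}$ for $i>3N$.

Then there exist $c\in C_c^\infty(I)$, functions $(h_i)_{i\geq1}$ in the span of the $\chi_j$, profiles $F_i$, numbers $\lambda_i$, and a set $\mc Z\subset C_c^\infty(I)$ bi-Lipschitz equivalent to $K$, with the following properties.
\begin{enumerate}[(i)]
\item $\|c\|_{L^\infty}\leq CN^2\log^2(1/\eta)$, $\;\|h_i\|_{C^1_b}\leq\eta$ and $|\lambda_i|\leq\eta\,\omega_i^2$.
\item $\int_0^T(v^2+cV^2)\,dt\geq0$ for all $v\in L^2(0,T)$.
\item Every $v\in\mc Z$ satisfies $\|v\|_{L^\infty}+\|V\|_{L^\infty}\leq\eta$, and $V=0$ on $[T/2,T]$.
\item For every probability measure $\sigma$ on $[T/2,T]$, the set of minimisers in $L^2(0,T)$ of
$$
\mc E_\sigma(v)=\int_0^T\big(v^2+cV^2\big)\,dt+\sum_{i\geq1}\lambda_i\iint F_i\big(\xi+V(t)+\lan h_i,v\ran\big)\,\zeta_r(\xi)\,d\xi\,d\sigma(t)
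$$
is exactly $\mc Z$.
\end{enumerate}
\end{prop}

\begin{proof}
For $\nu\in\R^N$, let $h^\nu=\sum_j\nu_j\chi_j$, so that $\lan h^\nu,v\ran=\nu\cdot z(v)$. We use the finite difference identity
\begin{equation}\label{eq:fd}
\sum_{l=0}^n(-1)^{n-l}\binom nl\,(s+l\,\nu\cdot z)^n=n!\,(\nu\cdot z)^n\,,\qquad s\in\R\,.
\end{equation}
Take $s=\xi+V(t)$ and $n\in\{2,4\}$. Then $n+1$ terms of the series, with $h_i=l\,h^\nu$, produce any prescribed multiple of $(\nu\cdot z)^n$. We choose three groups of terms.

\emph{The kernel.} Apply Lemma \ref{l:form} with $M=M_0+3\log(1/\eta)$, where $M_0$ is a large constant. This gives (ii) and the bound on $c$. For each $j$, use \eqref{eq:fd} with $n=2$ and $\nu=\eta\,e_j/(C_0N)$ to produce $-\veps^2z_j^2$. Here $C_0$ is chosen so that $\|2h^\nu\|_{C^1_b}\leq\eta$. This takes $3N$ terms, whose coefficients satisfy
$$
|\lambda_i|\leq C\veps^2N^2\eta^{-2}\leq Ce^{-2M_0}N^3\eta^4\leq\eta
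$$
for $M_0$ large enough. Together with the first integral in $\mc E_\sigma$, they give $\mc Q(v)$.

\emph{A sphere.} For $\varrho>0$, let $\Sigma=\{z\in\R^N\;|\;|z|=\varrho,\ \sum_jz_j=0\}$, a sphere of dimension $N-2$. By Lemma \ref{l:form}, we can fix $\varrho$ so small that (iii) holds for all $v\in\mc K$ with $z(v)\in\Sigma$. The polynomial
$$
W(z)=\big(|z|^2-\varrho^2\big)^2+\Big(\sum_jz_j\Big)^2
$$
is non-negative and vanishes exactly on $\Sigma$. Powers of linear forms span the homogeneous polynomials of each degree. Hence $W-\varrho^4$ is a finite linear combination of terms $(\nu\cdot z)^2$ and $(\nu\cdot z)^4$, in which the vectors $\nu$ can be made as small as we wish by homogeneity. Finitely many further terms thus produce $\lambda\,(W-\varrho^4)$, and they satisfy (i) if $\lambda>0$ is small enough.

\emph{Removing caps.} Inverse stereographic projection maps $K$ onto a bi-Lipschitz equivalent set $K'\subset\Sigma$. The open subset $\Sigma\setminus K'$ of the sphere is a countable union of open caps. Therefore
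$$
K'=\{z\in\Sigma\;|\;\nu^{(l)}\cdot z\leq s_l\ \mbox{ for all }l\geq1\}\,,
$$
where, after rescaling each inequality, $\|h^{\nu^{(l)}}\|_{C^1_b}\leq\eta$. For each $l$ we add one term, with $h_i=h^{\nu^{(l)}}$, $F_i=\psi(\cdot-r-s_l)$ and $\lambda_i=\eta\,\omega_i^2$. These terms are non-negative and summable. If $V=0$ on $[T/2,T]$, the $l$-th one vanishes exactly when $\nu^{(l)}\cdot z(v)\leq s_l$.

In conclusion, $\mc E_\sigma+\lambda\varrho^4$ is the sum of $\mc Q$, $\lambda W$ and the cap terms. It is non-negative, and it vanishes precisely on $\mc Z=\{v\in\mc K\;|\;z(v)\in K'\}$.
\end{proof}

The arguments of the profiles in $\mc E_\sigma$ are positions of particles under a linear drift. Indeed, let $h\in C_c^\infty(I)$ satisfy $\|h\|_{C^1_b}\leq\min\{1/2,1/(2T)\}$. The solution of
\begin{equation}\label{eq:cell}
\xi'=\alpha_h(t)\,\xi+v\,,\qquad\xi(0)=\xi_0\,,\qquad\mbox{ where }\quad\alpha_h:=-\frac{h'}{1+h}\,,
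\end{equation}
is $\xi=V+(1+h)^{-1}\big(\xi_0-\int_0^th'V\big)$. Consequently,
\begin{equation}\label{eq:memory}
\|\xi\|_{L^\infty}\leq2|\xi_0|+2\|V\|_{L^\infty}\,,\qquad\qquad\xi(t)=\xi_0+V(t)+\lan h,v\ran\quad\mbox{ for }t\geq T/2\,.
\end{equation}

\section{Ensemble problems with a prescribed optimal set}\label{s:examples}

In this section, we realise the functional $\mc E_\sigma$ as an ensemble cost. We fix $T$, $d$ and a box with $u^a<0<u^b$, and take $g=0$ in the constructions. Then the first two terms of \eqref{eq:J} are the average, with respect to $\rho_0$, of the costs $\int_0^T\theta(t,x(t))\,dt+\varphi(x(T))$ of the particles $x'=a(t,x;u)$. Constants may depend on $T$, $d$, the box and an integer $m$, but not on $\g$, $n$ or $K$.

Fix a smooth cut-off $0\leq\kappa\leq1$, supported in $]-2,2[$ and equal to $1$ on $[-1,1]$. A \emph{cell} of radius $l$ is an open interval of length $4l$, in which we use the coordinate $\xi$ measured from its centre. Its \emph{core} is the set $|\xi|\leq l$. To \emph{place} a function $f(t,\xi)$ in the cell means to add $f(t,\xi)\,\kappa(\xi/l)$ to the function being defined. All cells below are disjoint and form a locally finite family.

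\subsection{The case of quadratic potentials}

We start with the potentials proposed by Brockett. In this example, only the drift depends on $\g$ and on the prescribed set.

\begin{theorem}\label{th:quad}
Let $d\geq2$, $m\geq5+\lfloor d/2\rfloor$, $u^a<0<u^b$, $g=0$ and $\theta=\varphi=|x|^2$.

Then there exist a smooth probability density $\rho_0\in H^m_m$ and constants $C,\g_0>0$ with the following property. For every $0<\g\leq\g_0$, every integer $1\leq n\leq D(\g)$ and every non-empty compact $K\subset\R^n$, there is a smooth drift $a_0(t,x)$ satisfying
\begin{equation}\label{est:a0}
\sup_{t\in[0,T]}\big(|a_0(t,0)|+\|\nabla a_0(t)\|_{C^m_b}\big)\leq C\,,
\end{equation}
for which $\mc M$ is bi-Lipschitz equivalent to $K$.
\end{theorem}

\begin{proof}
The first coordinate will carry the dynamics \eqref{eq:cell}, and the square of the second will accumulate the running cost that we need.

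\medbreak\noindent\textbf{The data.}
Put $L=2+2T(|u^a|+|u^b|)$. For $i\geq-1$, take two cells of radius $L$ on the $x^1$-axis, centred at $\pm x_i$, where $x_i=x_*+4L(i+2)$. The constant $x_*>0$ is fixed below. Let $\mu_i$ be proportional to $(i+2)^{-m-1}$, with $\sum_{i\geq-1}\mu_i=1$. Then
$$
\rho_0(x)=\sum_{i\geq-1}\frac{\mu_i}2\,\big(\zeta(x^1-x_i)+\zeta(x^1+x_i)\big)\,\prod_{r=2}^d\zeta(x^r-x_*-1)
$$
is a smooth probability density in $H^m_m$ with finite second moment.

Apply Proposition \ref{p:scalar} with $N=n+2$, $\eta=\g^{m+1}$ and $r=1$. For $\g_0$ small we have $N\leq\g^{-1/2}$. Since $n\leq D(\g)$, property (i) gives
\begin{equation}\label{est:c}
\g\,\|c\|_{L^\infty}\leq C\,,\qquad\qquad|\lambda_i|\leq C\mu_i\,.
\end{equation}
Set $h_0=0$ and $h_{-1}=-\mu_{-1}^{-1}\sum_{i\geq1}\mu_ih_i$. Then $\sum_{i\geq-1}\mu_ih_i=0$, and $\|h_{-1}\|_{C^1_b}\leq\eta$ because $\sum_{i\geq1}\mu_i\leq\mu_{-1}$.

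Fix a smooth probability density $\sigma(t)$ supported in $]T/2,T[$, and let
$$
\vartheta_{-1}=0\,,\qquad\vartheta_0=\Big(\frac\g2\,c(t)+\sigma(t)\Big)\xi^2\,,\qquad\vartheta_i=\frac\g2\,\sigma(t)\,\lambda_iF_i(\xi)\quad(i\geq1)\,.
$$
Define $b(t,x^1)$ and $\Theta(t,x^1)$ by placing, in both cells of index $i$, the functions
$$
\alpha_{h_i}(t)\,\xi\qquad\mbox{ and }\qquad-\big(1+\sigma(t)\big)\,\xi^2+\mu_i^{-1}\vartheta_i(t,\xi)\,,
$$
respectively. By \eqref{est:c}, $b(t)$ and $\Theta(t)$ are bounded in $C^{m+1}_b$, uniformly in $t,\g,K$ and $x_*$.

Let $\underline u$ be the vector $u^a$ with the first entry of $u^a_1$ replaced by $0$. Choose $\iota\in C_b^\infty(\R)$ with $\iota(s)=1/(2s)$ for $s\geq1$, and define
$$
a_0(t,x)=b(t,x^1)\,e_1+\frac{\Theta(t,x^1)\,\iota(x^2)}{1+T-t}\,e_2-\underline u_1-x\circ\underline u_2\,.
$$
This drift satisfies \eqref{est:a0}.

For $u\in U_{ad}$, each component satisfies $|a^r(t,x;u)|\leq C(1+|x^r|)$, with $C$ independent of $x_*$. Since $|x^r|\geq x_*$ on the support of $\rho_0$, we can fix $x_*$ so large that every particle of the ensemble obeys
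\begin{equation}\label{eq:far}
|x^1(t)|\geq1+\|\partial_1\Theta\|_{L^\infty}\,,\qquad\qquad x^r(t)\geq1\quad(r\geq2)\,,
\end{equation}
for all $t\in[0,T]$ and $u\in U_{ad}$.

\medbreak\noindent\textbf{Reduction to one control.}
Fix $u\in U_{ad}$ and $r\geq2$. Put $\de_j=u_j^r-\underline u_j^r\geq0$ for $j=1,2$, and replace $u^r_j$ by $\underline u^r_j+s\de_j$, with $s\in[0,1]$. Only the coordinate $x^r$ of a particle is affected. By the variational equation and \eqref{eq:far},
$$
\partial_sx^r(t)=\int_0^t\exp\Big(\int_\tau^t\partial_ra^r\Big)\,\big(\de_1+x^r\de_2\big)(\tau)\,d\tau\,\geq\,c_1\int_0^t(\de_1+\de_2)\,d\tau\,,
$$
for a constant $c_1>0$. Hence the cost of each particle increases with $s$ at a rate at least $2c_1\int_0^T(\de_1+\de_2)$. The control cost changes at a rate at most $C\g\int_0^T(\de_1+\de_2)$. For $\g_0$ small, every optimal control therefore has $u_j^r=\underline u_j^r$ for $r\geq2$.

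For such controls, $\frac d{dt}(x^2)^2=\Theta(t,x^1)/(1+T-t)$, and the coordinates $x^r$ with $r\geq3$ are constant. By Fubini's theorem, the cost of a particle is
\begin{equation}\label{eq:particle}
\int_0^T\big((x^1)^2+\Theta(t,x^1)\big)\,dt+x^1(T)^2\,,
\end{equation}
up to a term that depends only on its initial position. By \eqref{eq:far}, the integrand increases with $|x^1|$. Varying $u_2^1$ alone, as above, gives $\partial_s|x^1(t)|\geq c_1\int_0^t(u_2^1-\underline u_2^1)$. So every optimal control also has $u_2^1=\underline u_2^1$.

\medbreak\noindent\textbf{The remaining functional.}
It remains to minimise with respect to $v=u_1^1$. By \eqref{eq:memory} and the choice of $L$, each particle stays in the core of its cell and solves \eqref{eq:cell} with $h=h_i$. Denote this solution by $\xi^{(i)}(t)$, and the average over its initial value with respect to $\zeta$ by $\mathbb E$.

The mean of $(x^1)^2$ over the two cells of index $i$ is $x_i^2+\mathbb E\,(\xi^{(i)})^2$. Thus \eqref{eq:particle} gives
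$$
\hJ=\mathrm{const}+\frac\g2\int_0^Tv^2\,dt+S(T)-\int_0^T\sigma S\,dt+\sum_{i\geq0}\mathbb E\int_0^T\vartheta_i\big(t,\xi^{(i)}(t)\big)\,dt\,,
$$
where $S(t)=\sum_{i\geq-1}\mu_i\,\mathbb E\,\xi^{(i)}(t)^2$. Since $\zeta$ is even and $\sum\mu_ih_i=0$, formula \eqref{eq:memory} yields
$$
S(t)=\int\xi^2\zeta(\xi)\,d\xi+V(t)^2+\sum_{i\geq-1}\mu_i\lan h_i,v\ran^2\qquad\mbox{ for }t\geq T/2\,.
$$
Hence $S(T)-\int\sigma S=V(T)^2-\int\sigma V^2$. The term with $\vartheta_0$ equals $\int(\frac\g2c+\sigma)V^2$, up to a constant. We conclude that
$$
\hJ=\mathrm{const}+\frac\g2\,\mc E_\sigma(v)+V(T)^2\,.
$$
By (iii), the elements of $\mc Z$ are admissible for $\g_0$ small, and satisfy $V(T)=0$. By (iv), they are exactly the minimisers. Thus $\mc M$ is isometric to $\mc Z$.
\end{proof}

\subsection{The case of decaying potentials}

In the previous example, all components of the control but one lie on the boundary of the box. The next result shows that neither active constraints nor a second space variable are needed, if $\theta$ may depend on time.

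\begin{theorem}\label{th:decay}
Let $d\geq1$, $m\geq2$, $u^a<0<u^b$ and $g=0$.

Then there exist $C,\g_0>0$ with the following property. For every $0<\g\leq\g_0$, every integer $1\leq n\leq D(\g)$ and every non-empty compact $K\subset\R^n$, there are a smooth drift satisfying \eqref{est:a0}, a smooth probability density $\rho_0$, and smooth potentials $\theta(t,x)\geq0$ and $\varphi(x)\geq0$ with
\begin{equation}\label{est:data}
\|\rho_0\|_{H^m_m}+\|\varphi\|_{H^m_m}+\|\theta\|_{L^\infty_T(H^m_m)}\leq C\,,
\end{equation}
for which $\mc M$ is bi-Lipschitz equivalent to $K$ and lies in the $L^\infty$-interior of $U_{ad}$.

If the norms in \eqref{est:data} are only required to be finite, the data can be chosen so that $\mc M$ is also the optimal set of the unconstrained problem.
\end{theorem}

\begin{proof}
We first take $d=1$. We use the variable $y=\log|x|$, in which the bilinear control acts by translation. The potentials will be even in $x$, and the drift will be $a_0=x\,b(t,\log|x|)$ with $|b|\leq1$. A density $f(y)$ in this variable corresponds to $\rho_0(x)=f(\log|x|)/(2|x|)$.

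\medbreak\noindent\textbf{A class of controls.}
Write $v=u_2$, and let $B'=u_1+vB$ with $B(0)=0$. A particle that meets no drift moves by $x(t)=e^{V(t)}x(0)+B(t)$. Fix $\Lambda\geq4$ such that
$$
U_{ad}\,\subset\,\mc N:=\{u\in L^2_T(\R^2)\;|\;\|V\|_{L^\infty}\leq\Lambda\,,\ \|B\|_{L^\infty}\leq\Lambda\}\,.
$$
For any particle, $X=e^{-V}(x-B)$ solves
\begin{equation}\label{eq:X}
X'=e^{-V}a_0(t,e^VX+B)\,.
\end{equation}
For $u\in\mc N$, this gives $|X'|\leq|X|+\Lambda e^\Lambda$. So $1+|x(t)|$ and $1+|x(0)|$ are comparable, with constants depending only on $T$ and $\Lambda$. We can therefore fix $L\geq4$ with two properties, valid for all $u\in\mc N$. Particles starting in $|x|\leq e$ stay in $|x|\leq e^L$, and particles starting in $y\geq L$ move by at most $L-1$ in the variable $y$.

\medbreak\noindent\textbf{The data.}
Apply Proposition \ref{p:scalar} with $N=n+2$, $\eta=\g^{3m+5}$ and $r=\g$. As before, $N\leq\g^{-1/2}$ and $\g\|c\|_{L^\infty}\leq C$.

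On the $y$-axis, take four large cells $A_0,\dots,A_3$ of radius $L$, centred at $0,4L,8L,12L$. Take also small cells $I_i$, $i\geq0$, of radius $12\g$, centred at $16L+48\g(i+1)$. Put $\mu_i=\g^{m+1}\omega_i$ and $\mu_*=1/4-\sum_{i\geq0}\mu_i$, which is positive for $\g_0$ small. We place the following functions in the cells, with a constant $\Gamma>0$ to be chosen.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
\mbox{cell}&\mbox{density}&b&\theta&\varphi\\\hline
A_0&\mu_*\zeta&0&0&0\\
A_1&\zeta/4&0&\Gamma e^{2\xi}&\Gamma e^{2\xi}\\
A_2&\zeta/4&0&-\Gamma e^{2\xi}&-\Gamma e^{2\xi}\\
A_3&\zeta/4&0&2\g\,c(t)\,\xi^2&0\\
I_0&\mu_0\zeta_\g&0&\g^m\,\psi(|\xi|/\g-2)&0\\
I_i\,,\ i\geq1&\mu_i\zeta_\g&\alpha_{h_i}(t)\,\xi&0&\g\lambda_iF_i(\xi)/(2\mu_i)
\end{array}
$$
In $A_2$, $A_3$ and $I_i$ with $i\geq1$, before applying the cut-off, we add to each potential the supremum of its modulus over the cell and over time. This makes $\theta$ and $\varphi$ non-negative. For a particle that stays in its core, it changes the cost by a constant.

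On $I_i$, the $y$-derivatives of order at most $m$ of the density and of the potentials are bounded by $C\omega_i$. The derivatives of $b$ of order at most $m+1$ are bounded by $C\eta\g^{-m}\leq1$. Moreover,
\begin{equation}\label{est:small}
0\leq\varphi\leq C\g^{2m+5}\qquad\mbox{ for }y\geq14L\,.
\end{equation}
The cells with $i\leq3N$ lie in a fixed bounded interval. On the others, $|x|\leq e^{Ci}$ and $\omega_i=e^{-i^2}$. These bounds imply \eqref{est:a0} and \eqref{est:data}, as well as $\hJ(0)\leq C$.

For $u\in\mc N$, the particles from $A_0$ have zero cost, those from $A_1,A_2,A_3$ stay in their cores, and those from the small cells stay in $y\geq15L$.

\medbreak\noindent\textbf{The linear control vanishes.}
On the core of $A_j$ we have $e^{2\xi}=e^{-8jL}x^2$. The average of this function over the particles from $A_j$, $j=1,2$, is $e^{2V}\int e^{2\xi}\zeta\,d\xi+e^{-8jL}B^2$, because $\rho_0$ is even. So, for $u\in\mc N$, these two cells contribute
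\begin{equation}\label{eq:pen}
\mathrm{const}+\frac\Gamma4\,\big(e^{-8L}-e^{-16L}\big)\,\big(\|B\|_{L^2}^2+B(T)^2\big)\,.
\end{equation}

Let $G(s)$ be the total cost of the particles from $A_3$ and from the small cells, under the control $(su_1,v)\in\mc N$, where $|s|\leq1$. The symmetry $x\mapsto-x$ shows that $G$ is even. Replace $B$ by $sB$ in \eqref{eq:X} and differentiate twice in $s$. By \eqref{est:a0} and Gr\"onwall's lemma,
$$
|\partial_sX|\leq C\|B\|_{L^1}\,,\qquad\qquad|\partial_s^2X|\leq C\|B\|_{L^2}^2\,.
$$
The potentials met by these particles are bounded in $C_b^2$, independently of $\Gamma$. Since $x=e^VX+sB$, we get $|G''|\leq C(\|B\|_{L^2}^2+B(T)^2)$, with $C$ independent of $\Gamma$. As $G'(0)=0$, the same bound holds for $|G(1)-G(0)|$. In view of \eqref{eq:pen}, we can fix $\Gamma$ so that
\begin{equation}\label{est:u1}
\hJ(u_1,v)\geq\hJ(0,v)+\frac\g2\,\|u_1\|_{L^2}^2\qquad\mbox{ for all }(u_1,v)\in\mc N\,.
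\end{equation}

\medbreak\noindent\textbf{The bilinear control.}
For $(0,v)\in\mc N$, the particles solve $y'=b(t,y)+v$, and
\begin{equation}\label{eq:split}
\hJ(0,v)=J_0+\frac\g2\int_0^T\big(v^2+cV^2\big)\,dt+H(v)+H_T(v)\,.
\end{equation}
Here $J_0$ is a constant, while $H\geq0$ and $H_T\geq0$ are the running and terminal costs of the particles from the small cells.

Suppose first that $\|V\|_{L^\infty}\leq5\g$. By \eqref{eq:memory}, all these particles stay in their cores, and
$$
\hJ(0,v)=\mathrm{const}+\frac\g2\,\mc E_\sigma(v)+H(v)\,,
$$
where $\sigma$ is the Dirac mass at $T$. We have $H(v)=0$ whenever $\|V\|_{L^\infty}\leq\g$, in particular on $\mc Z$. So the minimisers among these controls are exactly the elements of $\mc Z$. By \eqref{est:small} and \eqref{eq:split}, their common cost $J_*$ satisfies
$$
J_*\leq\hJ(0)\leq J_0+C\g^{2m+5}\,.
$$

Suppose next that $\|V\|_{L^\infty}>5\g$ and $\hJ(0,v)\leq J_*$. Since the potentials are non-negative, $\|v\|_{L^2}^2\leq C/\g$. Before $|V|$ first reaches $5\g$, it stays in $[4\g,5\g]$ for a time at least $\g^2/\|v\|_{L^2}^2\geq\g^3/C$, by the Cauchy--Schwarz inequality. During that time, the particles from $I_0$ have $3\g\leq|\xi|\leq6\g$, where $\theta\geq\g^m/C$. Their mass is $\g^{m+1}$, so $H(v)\geq\g^{2m+4}/C$. By \eqref{eq:split} and property (ii),
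$$
\hJ(0,v)\geq J_0+\g^{2m+4}/C>J_*
$$
for $\g_0$ small, a contradiction.

Together with \eqref{est:u1}, this proves that the minimisers of $\hJ$ on $\mc N$ form the set $\{0\}\times\mc Z$. By (iii), this set lies in the interior of $U_{ad}$. The first assertion is proved for $d=1$.

\medbreak\noindent\textbf{The unconstrained problem.}
Let $\Psi(y)\geq0$ be smooth and positive exactly for $2<|y|<4$. Add $j\,\Psi$ to $\theta$, with $j$ a large integer. This decreases no cost, and leaves the cost on $\{0\}\times\mc Z$ unchanged. It suffices to show that, for some $j$, every control with new cost at most $J_*$ belongs to $\mc N$.

Otherwise, there is a sequence of controls outside $\mc N$, bounded in $L^2$, for which $\iint\Psi\rho\,dx\,dt\leq J_*/j$. A subsequence converges weakly to some $u$. The functions $V$ and $B$ then converge uniformly, and so does each trajectory, by \eqref{eq:X}. By Fatou's lemma, $\iint\Psi\rho\,dx\,dt=0$ for $u$.

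Since $\rho_0(\pm1)>0$, the trajectories of $u$ starting at $\pm1$ never enter the open set $\{\Psi>0\}$. They meet no drift, so $e^V\pm B\in[e^{-2},e^2]$ at all times. Hence $|V|\leq2<\Lambda$ and $|B|\leq e^2/2<\Lambda$. The subsequence thus eventually lies in $\mc N$, a contradiction.

\medbreak\noindent\textbf{Higher dimensions.}
For $d\geq2$, use the drift $a_0(t,x^1)\,e_1$, and multiply $\rho_0$ by $\prod_{r\geq2}\zeta(x^r)$. Multiply the potentials by a smooth non-negative cut-off in $(x^2,\dots,x^d)$ that equals $1$ at all points reachable with $u\in U_{ad}$. In the unconstrained case, let it also equal $1$ at all points reachable with $\g\|u\|_{L^2}^2\leq2J_*$; the other controls cost more than $J_*$. The new components of the control then affect only the control cost, so they vanish at every minimiser.
\end{proof}

\subsection{Sharpness and classification of optimal sets}

We conclude by combining the two bounds. Below, $\dim$ is either the topological or the Hausdorff dimension.

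\begin{corollary}\label{c:sharp}
Fix $T$, $d$ and $u^a<0<u^b$, and let $R$ be sufficiently large. Consider all data satisfying \textbf{(A.1)}--\textbf{(A.2)} with $k=0$.

Then there exists $C>0$ such that, for all sufficiently small $\g$,
$$
\Big\lfloor\frac1{\sqrt\g\,\log(1/\g)}\Big\rfloor\;\leq\;\sup_{\rm data}\,\dim\mc M\;\leq\;\frac C{\sqrt\g\,\log(1/\g)}\,.
$$
For $d\geq2$, the same holds with $k=3+\lfloor d/2\rfloor$ and the data restricted to $\theta=\varphi=|x|^2$.
\end{corollary}

\begin{proof}
Use Theorem \ref{th:upper}, and Theorem \ref{th:decay} or \ref{th:quad} with $K=[0,1]^n$ and $n=\lfloor D(\g)\rfloor$.
\end{proof}

\begin{corollary}\label{c:top}
Fix $T$, $d$, $u^a<0<u^b$ and any $\g>0$.

Then a metric space is homeomorphic to $\mc M$, for some data satisfying \textbf{(A.1)}, if and only if it is non-empty, compact and of finite topological dimension. The same holds for the unconstrained problem, among data satisfying \textbf{(A.1)} and $\rho_0,g,\theta,\varphi\geq0$.
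\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{th:upper} and Remark \ref{r:unc}. Conversely, by the Menger--N\"obeling theorem \cite{HW}, a compact metric space of topological dimension $l$ embeds in $\R^{2l+1}$. Apply Theorem \ref{th:decay} with a weight $\g'\leq\g_0$ such that $D(\g')\geq2l+1$, and multiply the cost functional by $\g/\g'$.
\end{proof}

For instance, already for $d=1$, the optimal controls may form a non-empty finite set of any cardinality, a Cantor set, or any compact manifold.

\begin{remark}
Theorem 5.3 in the arXiv version of \cite{BBFR} asserts uniqueness for the unconstrained problem without a smallness condition. With $\theta\in L^1_T(H^1_1)$, as permitted by Remark 5.1 there, Theorem \ref{th:decay} contradicts this assertion. The argument in \cite{BBFR} bounds the difference of two adjoint states at time $t$ by $\int_0^t|\de u|$. Since the adjoint equation is solved backwards, the integral should be over $[t,T]$, and Gr\"onwall's lemma no longer applies. Corollary \ref{c:top} describes what holds instead.
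\end{remark}

\appendix
\section{Appendix -- Proof of a technical result}

\begin{proof}[Proof of Lemma \ref{l:coeff}]
The first estimate in \eqref{est:prod} follows from the Leibniz rule, since $X_{j+1}$ carries one more derivative and one more power of $\lan y\ran$ than $X_j$. For $j=1$, the second estimate follows from $|v|\leq|v|_0\lan y\ran$ and the definition of $Y_1$. For $j=0$, it follows by duality from the first, as $\lan h,v\cdot\nabla f\ran=-\lan\dive(vh),f\ran$ for $h\in X_1$.

For $z$ in a bounded set, the affine maps $\Phi_z$ and their inverses have bounded coefficients, and $\lan\Phi_z(y)\ran$ is comparable to $\lan y\ran$. This gives the bounds on $b_z$, $g_z$ and $\theta_z$ in \eqref{est:coeff}. A derivative of order at most $2$ of $[b_z,w]$ is a sum of terms of two kinds. In the first, $w$ multiplies a derivative of $b_z$ of order $1$, $2$ or $3$. In the second, the constant matrix $\nabla w$ multiplies a derivative of $b_z$ of order at most $2$. All of them are bounded by $C\ell(t)\lan y\ran$, which completes the proof of \eqref{est:coeff}.

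Finally, let $\partial$ be the derivative with respect to $z_1^r$ or $z_2^r$, and let $w=e_r$ or $w=(y^r+z_1^r)\,e_r$, respectively. A direct computation gives
$$
\partial b_z=[w,b_z]\,,\qquad\partial g_z=\dive(w\,g_z)\,,\qquad\partial\theta_z=w\cdot\nabla\theta_z\,.
$$
By \eqref{est:prod} and \eqref{est:coeff}, we have $|\partial b_z|_2+\|\partial g_z\|_{X_1}+\|\partial\theta_z\|_{Y_0}\leq C\ell(t)$. Integration along the segment from $\bar z$ to $z$ proves \eqref{est:lip}. The argument for $\varphi_z$ is the same as for $\theta_z$.
\end{proof}

\end{document}
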